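# Conditional Sampling of Variational Autoencoders at Dimension-Free Cost via Sinkhorn-Calibrated Importance Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard samplers for imputing missing data with a variational autoencoder (VAE) re-use its encoder. We show that they can need exponentially many steps in the dimension, even when the encoder is exact and the observed and missing variables share less than one bit. We then give a sampler whose error, for every VAE, is controlled by a single likelihood ratio. The mean of its logarithm is $I+\Delta$, where $I$ is the mutual information between the observed and missing variables and $\Delta$ is the Kullback–Leibler error of the encoder. When the logarithm concentrates, about $e^{I+\Delta}$ model calls per imputation suffice after a one-off calibration. Nothing is assumed about dimension, decoder noise or the separation of modes. We prove that no black-box sampler improves on this cost in the worst case, and that the first imputation is necessarily more expensive than later ones.

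## 1 Introduction

A trained variational autoencoder (VAE; Kingma & Welling, 2014; Rezende et al., 2014) generates complete data points in one pass. Imputation and prediction instead require samples of some variables given the others. Conditioning a deep generative model is hard in general (Whang et al., 2021; Gupta et al., 2024; Pachet & Roy, 2026), so one would like to know *which property of a model determines the cost*.

A VAE comes with an encoder, which solves the inference problem for complete data. Pseudo-Gibbs (Rezende et al., 2014) and Metropolis-within-Gibbs (MWG; Mattei & Frellsen, 2018) put it to work on incomplete data. Simkus & Gutmann (2023) showed how a structured latent space traps these chains. They proposed two adaptive samplers, AC-MWG and LAIR, which explore by drawing from the prior, and they left open how to explore when the latent dimension is high. Other approaches fit an additional inference model (Wu et al., 2018; Harvey et al., 2022; Strauss & Oliva, 2022), and their accuracy depends on the success of that fit.

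We show that *the encoder removes the dependence on dimension altogether*. What has to be paid for is the information shared by the observed and missing variables, together with the encoder's own error. Our contributions are the following.

- We exhibit a VAE with an exact encoder and less than one bit of shared information on which all four samplers above need exponential time (section 3).
- We introduce Sinkhorn-calibrated importance resampling (SCIR) and prove a non-asymptotic, dimension-free error bound that holds for every VAE (section 4).
- We prove that its cost per imputation is optimal up to a constant at fixed accuracy, and that some calibration overhead is unavoidable (section 5).

The main step is a result of independent interest (Theorem A.2). Given $N$ unnormalised densities and *one* draw from each, Vardi's estimator predicts which density generated a new point nearly as Bayes' rule would, provided that Bayes' rule typically leaves many candidates. This holds even when the normalising constants cannot be estimated.

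## 2 Background: Conditioning a pre-trained VAE

### 2.1 Problem and assumptions

Let $p(x,z)=p(x\mid z)p(z)$ be the generative model and $q(z\mid x)$ the encoder. Fix a missingness pattern and write $x=(a,b)$, where $a=x_{\rm obs}$ and $b=x_{\rm mis}$. Densities are taken with respect to a product of $\sigma$-finite measures on standard Borel spaces, so variables may be discrete or continuous. We assume only that $q(z\mid x)>0$ whenever $p(x,z)>0$.

A sampler receives $a\sim p(a)$ and returns $\hat b$. Its *error* is

$$\mathbb E_{a\sim p(a)}\,\mathrm{TV}\big(\mathrm{Law}(\hat b\mid a),\,p(b\mid a)\big)=\mathrm{TV}\big(\mathrm{Law}(a,\hat b),\,p(a,b)\big).$$

A *call* is a draw from or an evaluation of the prior, a decoder pass returning $p(\cdot\mid z)$ for a chosen $z$, or an encoder pass returning $q(\cdot\mid x)$ for a chosen $x$. A *black-box* sampler accesses the model only through calls. Calls made before $a$ is received are *offline*, and the others are *online*.

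Logarithms are natural, $[N]=\{1,\dots,N\}$, and $C$ denotes universal constants whose value may change.

### 2.2 Pseudo-Gibbs (Rezende et al., 2014) and MWG (Mattei & Frellsen, 2018)

Pseudo-Gibbs alternates between $z\sim q(z\mid a,b)$ and $b\sim p(b\mid a,z)$. MWG treats the first draw as a Metropolis–Hastings proposal for $p(z\mid a,b)$, which makes $p(b,z\mid a)$ invariant.

### 2.3 AC-MWG and LAIR (Simkus & Gutmann, 2023)

Adaptive collapsed-Metropolis-within-Gibbs (AC-MWG) picks an earlier imputation $\tilde b$ and proposes $\tilde z$ from $q_\epsilon=(1-\epsilon)q(\cdot\mid a,\tilde b)+\epsilon p(\cdot)$. It moves from $z$ to $\tilde z$ with probability

$$\min\left\{1,\ \frac{p(a,\tilde z)\,q_\epsilon(z)}{p(a,z)\,q_\epsilon(\tilde z)}\right\}$$

and then decodes a new imputation.

Latent-adaptive importance resampling (LAIR) keeps $K\ge1$ imputations $b_k$. It draws one code from each $q(\cdot\mid a,b_k)$ and $R$ codes from the prior. The codes receive weights $p(a,z)/\bar q(z)$, where $\bar q$ is the equal mixture of these $K+R$ distributions. Then $K$ codes are resampled and decoded. The final output is resampled from the weighted codes of all iterations.

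### 2.4 Estimating normalising constants (Vardi, 1985)

Given draws from $N$ densities known up to constants, one can estimate the constants by a multinomial logistic regression in which only the intercepts are fitted. This is Vardi's estimator, also known as reverse logistic regression (Geyer, 1994) and MBAR (Shirts & Chodera, 2008).

Its classical theory is asymptotic. The recent finite-sample bound of Micaletto (2026, Theorem 13) requires a connected overlap graph and, under equal allocation, at least of the order of $N$ draws *per density*. We will have one draw per density and no connectivity.

## 3 A pitfall shared by the existing samplers

Consider the following VAE. The code $z=(t,u,y)$ is uniform on $\{0,1\}\times\{0,1\}^d\times\{0,1\}^d$. The decoder outputs

$$a=(s,u),\qquad b=(t,\ t\cdot y),$$

where $s=t$ with probability $3/4$ and $s=1-t$ otherwise. The encoder copies $t$ and $u$. It copies $y$ if $t=1$ and draws $y$ uniformly if $t=0$. This encoder is exact, and the prior, encoder and decoder all factorise over coordinates.

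To impute correctly, a sampler need only set $t=s$ with probability $3/4$ and draw a fresh $y$.

**Proposition 3.1.** *Run pseudo-Gibbs, MWG, AC-MWG or LAIR on this model, initialised from unconditional samples, or use one of them to initialise another. If at most $n$ latent codes are generated in total, the error is at least $\frac14-9n^32^{-d}$.*

Ignoring $a$ altogether gives error $1/4$. The proof is in appendix B, and the failure has two causes.

**Prior proposals must reproduce irrelevant detail.** A draw from the prior has positive likelihood only if it matches $u$, although $u$ carries no information about $b$.

**The weights favour low-entropy imputations.** A particle with $t=1$ stands for $2^d$ possible imputations, but LAIR weights it as if it stood for one. A single particle with $t=0$ therefore takes over, whatever the value of $s$.

## 4 Remedy

The first cause suggests that we explore by drawing $b$ from its unconditional marginal, joining it to $a$, and encoding the result. This gives the proposal and the likelihood ratio

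$$p_0(a,b,z)=p(a)\,p(b)\,q(z\mid a,b),\qquad r=\frac{p(a,b,z)}{p_0(a,b,z)}.$$

The divergence between target and proposal is

$$D=\mathbb E_p\log r=\underbrace{I(a;b)}_{I}+\underbrace{\mathbb E_{p(x)}\mathrm{KL}\big(p(z\mid x)\,\|\,q(z\mid x)\big)}_{\Delta}.$$

If $r$ could be evaluated up to a factor depending on $a$, importance sampling would need about $e^D$ proposals (Chatterjee & Diaconis, 2018). However, $r$ contains the factor $1/p(b)$, and leaving it out is the second cause of failure. Computing $p(b)$ means integrating out $a$ and $z$ given $b$, which is a conditioning problem of the same kind as the original one. We break this circle by calibrating the factors of all the proposals jointly.

### 4.1 Sinkhorn-calibrated importance resampling

SCIR has one parameter, the number $N$ of stored samples. Steps 1–3 are offline and steps 4–5 are online.

1. **Ancestral sampling.** Draw $(a_i,b_i,z_{ii})\sim p$ independently for $i\in[N]$.

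2. **Cross-encoding.** For $i\ne j$ draw $z_{ij}\sim q(z\mid a_i,b_j)$ independently. For all $i,j$ set
$$W_{ij}=\frac{p(a_i,b_j,z_{ij})}{q(z_{ij}\mid a_i,b_j)}.$$

3. **Calibration.** Starting from $v=0\in\mathbb R^N$, compute
$$P_{ij}(v)=\frac{e^{v_j}W_{ij}}{\sum_ke^{v_k}W_{ik}},\qquad c_j=\sum_iP_{ij}(v).$$
Stop if $\sum_j|c_j-1|\le 1/(2N)$. Otherwise replace each $v_j$ by $v_j-\log c_j$ and repeat.

4. **Weighting.** Given $a$, draw $z_j\sim q(z\mid a,b_j)$ independently and form the normalised weights
$$w_j\propto e^{v_j}\,\frac{p(a,b_j,z_j)}{q(z_j\mid a,b_j)}.$$
Use uniform weights if all these terms vanish.

5. **Resampling.** Return $(b_J,z_J)$ with $J\sim w$.

Step 3 is Sinkhorn's (1964) iteration, and it computes Vardi's estimator with one draw per density. The diagonal of $W$ uses the codes that generated the samples. As in pseudo-marginal methods (Andrieu & Roberts, 2009), this makes the construction exact on an extended space however inaccurate the encoder is. Recombining simulated data to deal with unknown normalisers is also the idea of the exchange algorithm (Murray et al., 2006).

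SCIR makes $O(N^2)$ offline calls and at most $3N$ online calls. Step 3 makes no calls, and its number of iterations is polynomial in $N$ and the logarithmic range of the positive entries of $W$ (Lemma A.1).

### 4.2 A dimension-free guarantee

Define

$$\theta_N=\mathbb E_p\min\{1,\,r/N\},\qquad \Psi(\theta)=\sqrt\theta\,\log(e^2/\theta).$$

The function $\Psi$ is increasing and concave on $(0,1]$ and tends to zero at zero. For every model, $\theta_N\to0$ as $N\to\infty$.

**Theorem 4.1.** *For every VAE, every missingness pattern, every $N\geq1$ and every measurable $f$ with values in $[0,1]$,*

$$\mathbb E\,\Big|\sum_{j=1}^Nw_jf(a,b_j,z_j)-\mathbb E_p[f\mid a]\Big|\le C\,\Psi(\theta_N).$$

*The outer expectation is over $a\sim p(a)$ and the randomness of SCIR. In particular, the law of $(a,b_J,z_J)$ is within total variation distance $C\Psi(\theta_N)$ of $p(a,b,z)$.*

With $p(b)$ known exactly, the standard truncation argument gives the bound $C\sqrt{\theta_N}$. Calibration loses only a logarithmic factor relative to this bound. The proof is in appendix A.

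The theorem does not claim that $v_j$ approximates $-\log p(b_j)$, even up to a common constant. If $W$ is block diagonal, for instance, the offsets between blocks are unidentifiable. It shows that the errors in $v$ hardly affect a new observation.

**Corollary 4.2.**

1. *If $\mathbb E_p\,r\le M$, then for $\varepsilon\in(0,1)$ any $N\ge CM\varepsilon^{-2}\log^2(2/\varepsilon)$ gives error at most $\varepsilon$.*
2. *For $N\ge2$ we have $\theta_N\le N^{-1/2}+2(D+1)/\log N$. Hence the cost of any given accuracy is bounded in terms of $D$ alone.*
3. *Let $D<\infty$ and $t>0$. If $N\ge e^{D+2t}$, then $\theta_N\le e^{-t}+p(\log r>D+t)$. If $N\le e^{D-2t}$, then for every rule that selects one of the $N$ proposals, the law of $(a,b_J,z_J)$ is at distance at least $p(\log r>D-t)-e^{-t}$ from $p$.*

*Proof.* Part 1 follows from $\theta_N\le M/N$.

For every $s$ we have $\theta_N\le e^s/N+p(\log r>s)$. Taking $s=D+t$ gives the first claim of part 3. For part 2 take $s=\frac12\log N$ and apply Markov's inequality, using $\mathbb E_p(\log r)_+=D+\mathbb E_{p_0}[r\log(1/r);\,r<1]\le D+1$.

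Finally, each $(a,b_j,z_j)$ has law $p_0$, and $\mathbb E_{p_0}r=1$. So the probability that some proposal has $\log r>D-t$ is at most $Ne^{t-D}$, which gives the last claim. ∎

Thus every model in which $\log r$ concentrates has a sharp threshold at $\log N=I+\Delta$.

#### 4.2.1 Verification of SCIR on the example

In the model of section 3 we have $r=2p(s\mid t)\le3/2$. SCIR therefore reaches error $\varepsilon$ with $N=O(\varepsilon^{-2}\log^2(2/\varepsilon))$ for all $d$. The four existing samplers need at least of the order of $2^{d/3}$ codes to reach error $1/5$.

## 5 Optimality

Corollary 4.2 only compares SCIR with rules that select among the same proposals. We now compare it with all black-box samplers, which may be adaptive and may use unlimited computation. In both theorems the models of a family share the same finite spaces and have a uniform prior and a deterministic decoder. The proofs are in appendix C.

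### 5.1 Cost per imputation

**Theorem 5.1.** *Let $M\ge2$, $L\ge1$ and $S\ge0$ be integers and let $\delta>0$. There is a finite family of VAEs with $I=\log M$, $\Delta=\log L$ and $r=ML$ almost surely under $p$, with the following property. Every black-box sampler making at most $S$ offline and $T$ online calls has, on some member, error at least*

$$1-\frac1M-\frac{T}{e^{I+\Delta}}-\delta .$$

Together with Corollary 4.2, this determines the online complexity. Over VAEs with $r\le M$, error $1/4$ requires and can be achieved with $\Theta(M)$ online calls. Both terms of the exponent $I+\Delta$ are necessary. The lower bound holds for any offline budget fixed in advance, including one spent on training a conditional network.

### 5.2 Cost of calibration

If $p(b)$ were available, $O(M)$ calls in total would suffice at fixed accuracy. Without it they do not.

**Theorem 5.2.** *For each integer $M\ge2$ there is a finite family of VAEs with exact encoders and $r\le M$, with the following property. Every black-box sampler making at most $M^{3/2}/2000-1$ calls in total has error at least $1/4$ on some member.*

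The total cost of the first imputation therefore lies between the orders $M^{3/2}$ and $M^2$. We have not determined its exponent.

## 6 Discussion

For a black-box sampler with access to the encoder, the cost of conditioning a VAE is governed by $I+\Delta$ and the fluctuations of $\log r$ around it. Latent dimension, nearly deterministic decoders and distant modes matter only through these quantities.

The result also covers any model with exact sampling and a tractable joint density, by taking $z$ to be constant, so that $\Delta=0$. Examples are inpainting with normalising flows and infilling with autoregressive models.

VAE training minimises the reverse divergence $\Delta'=\mathbb E_{p(x)}\mathrm{KL}(q(z\mid x)\,\|\,p(z\mid x))$, which also controls the error when it is small. Since $t\log t-t+1\ge1/7$ for $t\le1/2$, the event $p(z\mid x)>2q(z\mid x)$ has probability at most $7\Delta'$ under $p$. Hence

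$$\theta_N\le\mathbb E_p\min\Big\{1,\frac{2\,p(a,b)}{N\,p(a)p(b)}\Big\}+7\Delta'.$$

The guarantee has limits. It is an average over observations from the model and over the calibration, and calibration must be repeated for each missingness pattern. Imputations that share a calibration are drawn from the same $N$ stored values. We have not tested SCIR empirically, and when $I+\Delta$ is large it is impractical. Theorem 5.1 shows that any faster method must then exploit further structure of the model.

## A SCIR proofs

The proof answers three questions. Does step 3 nearly maximise a likelihood (A.1)? Are the fitted weights correct on the calibration samples (A.2)? Do they remain correct on a new sample, although $N$ parameters were fitted to $N$ observations (A.3)? We return to the VAE in A.4.

### A.1 The stopping rule

Let $\Phi(v)=\sum_i\log P_{ii}(v)\le0$. It is finite because $W_{ii}>0$ almost surely. The following lemma is standard in matrix scaling (cf. Linial et al., 2000; Altschuler et al., 2017).

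**Lemma A.1.** *Step 3 stops after at most $8N^3|\Phi(0)|$ updates, and its output satisfies $\Phi(v)\ge\sup\Phi-1$.*

*Proof.* Write $P=P(v)$. For any $h\in\mathbb R^N$,

$$\Phi(v+h)-\Phi(v)=\sum_jh_j-\sum_i\log\sum_jP_{ij}e^{h_j}.\tag{1}$$

Take $h_j=-\log c_j$ and use $\log x\le x-1$. The increase is at least $-\sum_j\log c_j$, which is at least $\|c-\mathbf 1\|_1^2/(2N)$ by Pinsker's inequality. Each update therefore gains at least $1/(8N^3)$.

Now suppose $\|c-\mathbf 1\|_1\le\eta=1/(2N)$. Join a source to each row and each column to a sink with capacity $1-\eta$, and join row $i$ to column $j$ with capacity $P_{ij}$. The cut with rows $S$ and columns $T$ on the source side has capacity

$$(1-\eta)(N-|S|+|T|)+\sum_{i\in S,\,j\notin T}P_{ij}.$$

If $|S|>|T|$, the last sum is at least $|S|-|T|-\eta\ge(1-\eta)(|S|-|T|)$. So every cut has capacity at least $(1-\eta)N$. The max-flow min-cut theorem gives a doubly stochastic $B$ with $(1-\eta)B\le P$ entrywise. By Jensen's inequality,

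$$\log\sum_jP_{ij}e^{h_j}\ge\log(1-\eta)+\sum_jB_{ij}h_j.$$

Hence (1) is at most $-N\log(1-\eta)\le1$ for all $h$. ∎

### A.2 One draw per density

Let $\mu_1,\dots,\mu_N$ be probability densities on a common space, and put

$$m=\frac1N\sum_j\mu_j,\qquad\rho_j(y)=\frac{\mu_j(y)}{N\,m(y)},\qquad\kappa=\mathbb E_{Y\sim m}\sum_j\rho_j(Y)^2\in[1/N,1].$$

Thus $\rho(y)$ is the posterior distribution of a uniformly chosen label, and $\mathbb E_m\rho_j=1/N$. For a probability vector $\alpha$, write $\alpha^v_j=\alpha_je^{v_j}/\sum_k\alpha_ke^{v_k}$. Define the loss

$$\ell(v,y)=\|\rho^v(y)-\rho(y)\|_1 .$$

**Theorem A.2.** *Let $Y_i\sim\mu_i$, $i\in[N]$, be independent. Let $\hat v\in\mathbb R^N$ be a measurable function of them such that*

$$\sum_i\log\rho_i^{\hat v}(Y_i)\ge\sum_i\log\rho_i(Y_i)-1.\tag{2}$$

*If $Y\sim m$ is independent of the $Y_i$, then $\mathbb E\,\ell(\hat v,Y)\le C\Psi(\kappa)$.*

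We first bound the error at the $Y_i$. Let $\varphi(t)=t\log(e/t)$. On $[0,1]$ this function is increasing, concave and at most $1$. Let $H^2(\alpha,\beta)=\sum_j(\sqrt{\alpha_j}-\sqrt{\beta_j})^2$, and recall that $H^2\le\mathrm{KL}$ and $\|\alpha-\beta\|_1\le2H(\alpha,\beta)$.

**Lemma A.3.** $\ \mathbb E\sum_iH^2\big(\rho(Y_i),\rho^{\hat v}(Y_i)\big)\le CN\varphi(\kappa)$.

*Proof.* We shuffle the draws and compare both vectors with the posterior marginals of the shuffle. Related mean-field comparisons are developed by Han & Niles-Weed (2024) and Liang & Han (2025).

Let $\sigma$ be an independent uniform permutation, and set

$$X_i=Y_{\sigma(i)},\qquad\rho_{ij}=\rho_j(X_i),\qquad Q_{ij}=\mathbb P(\sigma(i)=j\mid X).$$

The matrix $Q$ is doubly stochastic, and almost surely $Q_{ij}=0$ whenever $\rho_{ij}=0$.

*Lower bound on the entropy of $\sigma$.* We have

$$I(\sigma;X)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid\sigma)\,\|\,m^{\otimes N}\big)=N\log N+\mathbb E\sum_{ij}Q_{ij}\log\rho_{ij}.$$

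All terms are finite because $0\le\mathrm{KL}(\mu_j\|m)\le\log N$. Since $\log N!\ge N\log N-N$,

$$\mathrm{Ent}(\sigma\mid X)\ge-N-\mathbb E\sum_{ij}Q_{ij}\log\rho_{ij}.\tag{3}$$

*Upper bound on the entropy of $\sigma$.* We use the random-order argument of Radhakrishnan (1997); see also Cuckler & Kahn (2009) and Anari & Rezaei (2019). Condition on $X$, and give the rows independent uniform times $U_i\in[0,1]$.

Visit the rows in decreasing order of time. Let row $i$ choose an unused column $j$ with probability proportional to $Q_{ij}$, and abort if this is impossible. The procedure assigns to a permutation $\pi$ the sub-probability

$$\nu_U(\pi)=\prod_i\frac{Q_{i\pi(i)}}{\sum_{k:\,U_k\le U_i}Q_{i\pi(k)}}.$$

By Gibbs' inequality, the entropy of $\sigma$ is at most $-\mathbb E\log\nu_U(\sigma)$. Given $\sigma$ and $U_i$, the $i$th denominator has mean $t+(1-t)U_i$, where $t=Q_{i\sigma(i)}$. Moreover,

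$$\int_0^1\log\big(t+(1-t)u\big)\,du=-1+\frac{t\log(1/t)}{1-t}\le-1+\varphi(t),$$

because $t\log(1/t)\le1-t$. The case $t=1$ holds by continuity. Jensen's inequality now gives

$$\mathrm{Ent}(\sigma\mid X)\le-N-\mathbb E\sum_{ij}Q_{ij}\log Q_{ij}+\mathbb E\sum_{ij}Q_{ij}\varphi(Q_{ij}).\tag{4}$$

*Combining the bounds.* The terms $-N$ in (3) and (4) cancel, leaving

$$\Gamma:=\mathbb E\sum_i\mathrm{KL}\big(Q_{i\cdot}\,\|\,\rho(X_i)\big)\le\mathbb E\sum_{ij}Q_{ij}\varphi(Q_{ij}).$$

Put $\psi(t,s)=t\log(t/s)-t+s\ge0$, so that $\Gamma=\mathbb E\sum_{ij}\psi(Q_{ij},\rho_{ij})$. If $t\ge e^3s$, then $t\varphi(t)\le t\le\psi(t,s)/2$. If $t<e^3s$, then $t\varphi(t)\le e^6s\varphi(s)$, since $\varphi$ increases and $\varphi(t)/t$ decreases. Each $X_i$ has law $m$, so concavity of $\varphi$ gives

$$\Gamma\le\frac\Gamma2+e^6\,\mathbb E\sum_{ij}\rho_{ij}\varphi(\rho_{ij})\le\frac\Gamma2+e^6N\varphi(\kappa).$$

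Thus $\Gamma\le2e^6N\varphi(\kappa)$.

*Passing to $\hat v$.* Because $Q$ is doubly stochastic, for every $v$,

$$\sum_{ij}Q_{ij}\log\frac{\rho^v_j(X_i)}{\rho_j(X_i)}=\sum_jv_j-\sum_i\log\sum_ke^{v_k}\rho_k(X_i)=\sum_i\log\frac{\rho_i^v(Y_i)}{\rho_i(Y_i)}.$$

By (2), it follows that $\mathbb E\sum_i\mathrm{KL}(Q_{i\cdot}\|\rho^{\hat v}(X_i))\le\Gamma+1$. The triangle inequality for $H$ then bounds the quantity in the lemma by $4\Gamma+2$. Finally, $N\varphi(\kappa)\ge1$. ∎

### A.3 Proof of Theorem A.2

Lemma A.3 does not rule out very large errors in $\hat v$, which could give a new point large weight on an implausible label. We show that $\hat v$ is close to a vector with only $O(N\sqrt\kappa)$ free parameters, and that such vectors generalise.

**Step 1: small perturbations.** For nonzero vectors $x,y$, and with $\ell_1$ norms, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$. For probability vectors $\alpha,\beta$ and $\|h\|_\infty\le1$, this gives

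$$\|\alpha^h-\beta^h\|_1\le2e^2\|\alpha-\beta\|_1,\qquad\|\beta^h-\beta\|_1\le4\sum_j\beta_j|h_j|.$$

Taking $\alpha=\rho^v(y)$ and $\beta=\rho(y)$, we obtain

$$\ell(v+h,y)\le15\,\ell(v,y)+4\sum_j\rho_j(y)|h_j|.\tag{5}$$

**Step 2: compressing $\hat v$.** Put $\gamma=\sqrt\kappa$. Form a set $A$ of *anchors* by including each $i\in[N]$ with probability $\gamma$, independently of everything else. Let $s_j=\sum_{i\in A}\rho_j(Y_i)$. This is a sum of independent terms, with

$$\mathbb Es_j=\gamma,\qquad\sum_j\mathrm{Var}\,s_j\le\gamma N\kappa.$$

Call $j$ *covered* if $s_j\ge\gamma/2$. By Chebyshev's inequality, the expected number of uncovered labels is at most $4N\kappa/\gamma=4\gamma N$.

Using fresh randomness, assign each covered $j$ to an anchor $i(j)$, choosing $i\in A$ with probability $\rho_j(Y_i)/s_j$. The assignment does not depend on the draws outside $A$.

Let $u_i=\log\sum_k\rho_k(Y_i)e^{\hat v_k}$. Since $|e^{t/2}-1|\ge\frac13\min\{1,|t|\}$,

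$$H^2\big(\rho(Y_i),\rho^{\hat v}(Y_i)\big)=\sum_j\rho_j(Y_i)\big(e^{(\hat v_j-u_i)/2}-1\big)^2\ge\frac19\sum_j\rho_j(Y_i)\min\{1,|\hat v_j-u_i|\}^2.$$

For covered $j$, set $\delta_j=\min\{1,|\hat v_j-u_{i(j)}|\}$. As $A$ is independent of the draws, Lemma A.3 gives

$$\mathbb E\sum_{j\text{ covered}}\delta_j^2\le\frac{18}\gamma\,\mathbb E\sum_{i\in A}H^2\big(\rho(Y_i),\rho^{\hat v}(Y_i)\big)\le CN\varphi(\kappa).$$

Let $\hat B$ consist of the uncovered labels and those with $\delta_j=1$. Define

$$\tilde v_j=\begin{cases}\hat v_j,&j\in\hat B,\\ u_{i(j)},&j\notin\hat B,\end{cases}\qquad\qquad\hat k=|A|+|\hat B|\in[1,2N].$$

Using $\varphi(\kappa)\le2\gamma$, we have

$$\|\hat v-\tilde v\|_\infty\le1,\qquad\mathbb E\|\hat v-\tilde v\|_2^2\le CN\varphi(\kappa),\qquad\mathbb E\hat k\le C\gamma N.\tag{6}$$

Let $Y_i'\sim\mu_i$ be independent copies of the draws. The sums $S_j=\sum_i\rho_j(Y_i)$ have mean $1$ and satisfy $\mathbb E\sum_jS_j^2\le N+N\kappa\le2N$. By Cauchy–Schwarz,

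$$\mathbb E\sum_jS_j|\hat v_j-\tilde v_j|\le CN\sqrt{\varphi(\kappa)},$$

and the same holds for the sums formed from the $Y_i'$. Lemma A.3 also gives $\mathbb E\sum_i\ell(\hat v,Y_i)\le CN\sqrt{\varphi(\kappa)}$. Applying (5) in both directions and using $\sqrt\varphi\le\Psi$, we find

$$\mathbb E\sum_i\ell(\tilde v,Y_i)\le CN\Psi(\kappa),\tag{7}$$

$$\mathbb E\sum_i\ell(\hat v,Y_i')\le15\,\mathbb E\sum_i\ell(\tilde v,Y_i')+CN\Psi(\kappa).\tag{8}$$

**Step 3: a binary loss.** To each point $y$ among the $Y_i$ and $Y_i'$ with $i\notin A$, attach its own independent standard exponential variables $\zeta_1,\dots,\zeta_N$. Define the label

$$\lambda_y(v)=\arg\max_j\big\{v_j+G_y(j)\big\},\qquad G_y(j)=\log\big(\rho_j(y)/\zeta_j\big),$$

breaking ties in favour of the smallest index. This is the exponential-race coupling (see Angel & Spinka, 2019). For fixed $v$ and $y$,

$$\tfrac12\ell(v,y)\le\mathbb P_\zeta\big(\lambda_y(v)\ne\lambda_y(0)\big)\le\ell(v,y).\tag{9}$$

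Indeed, the two labels have laws $\alpha=\rho^v(y)$ and $\beta=\rho(y)$, which gives the lower bound. When $\beta_j>0$, both labels equal $j$ with probability

$$\Big(\sum_k\max\{\alpha_k/\alpha_j,\ \beta_k/\beta_j\}\Big)^{-1}\ge\frac{\min\{\alpha_j,\beta_j\}}{\sum_k\max\{\alpha_k,\beta_k\}}.$$

Summing over $j$, they agree with probability at least $(1-\ell/2)/(1+\ell/2)\ge1-\ell$.

Write $\chi_i(v)$ and $\chi_i'(v)$ for the indicators of $\lambda_y(v)\ne\lambda_y(0)$ at $Y_i$ and $Y'_i$ respectively.

**Step 4: counting labellings.** Let $B\subseteq[N]$ contain all uncovered labels. Partition $[N]$ into *groups*: each label in $B$ forms its own group, and the other labels are grouped by anchor. Let $V_B$ be the set of vectors constant on each group. Let $V_k$ be the union of the $V_B$ with $|A|+|B|\le k$. Then $\tilde v\in V_{\hat k}$.

Fix the points and their exponential variables. We claim that, within $V_B$, the labelling $(\lambda_y(v))_y$ is determined by the number of points that it sends to each group.

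Suppose that $v,v'\in V_B$ give labellings $\lambda,\lambda'$ with the same group counts. For every point $y$,

$$v_{\lambda_y}+G_y(\lambda_y)\ge v_{\lambda'_y}+G_y(\lambda'_y).\tag{10}$$

On summing over $y$ the terms in $v$ cancel, so $\sum_yG_y(\lambda_y)\ge\sum_yG_y(\lambda'_y)$. By symmetry the two sums are equal. Hence every inequality (10) is an equality, and the tie rule gives $\lambda_y\le\lambda'_y$. By symmetry again, $\lambda=\lambda'$, which proves the claim.

There are at most $2N$ points and $k$ groups, so there are at most $\binom{2N+k}k$ count vectors. The number of sets $B$ has the same bound. For $1\le k\le2N$, the class $V_k$ therefore produces at most $(4eN/k)^{2k}$ labellings.

**Step 5: symmetrisation.** We use the swapping argument of Vapnik & Chervonenkis (1971). Put

$$Z(v)=\sum_{i\notin A}\big(\chi_i'(v)-2\chi_i(v)\big),\qquad\Lambda(k)=2k\log(4eN/k)+k.$$

Condition on $A$, the draws in $A$ and the assignment $i(\cdot)$. This fixes the classes $V_k$. The conditional law of the remaining points is unchanged if, independently for each $i\notin A$, we swap $Y_i$ and $Y_i'$ together with their exponential variables with probability $1/2$.

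For a fixed labelling of the points, the mean of $e^{Z/4}$ over the swaps is a product of factors equal to $1$, to $e^{-1/4}$, or to $\frac12(e^{1/4}+e^{-1/2})<1$. Summing over the labellings of step 4,

$$\mathbb E\,e^{Z(\tilde v)/4-\Lambda(\hat k)}\le\sum_{k=1}^{2N}e^{-\Lambda(k)}\,\mathbb E\max_{v\in V_k}e^{Z(v)/4}\le\sum_{k\ge1}e^{-k}<1,$$

where an empty maximum is zero. Jensen's inequality gives $\mathbb EZ(\tilde v)\le4\,\mathbb E\Lambda(\hat k)$.

On $(0,2N]$ the function $\Lambda$ increases and $\Lambda(k)/k$ decreases. Therefore $\Lambda(k)\le(1+k/(\gamma N))\Lambda(\gamma N)$, and (6) gives $\mathbb E\Lambda(\hat k)\le CN\Psi(\kappa)$.

The exponential variables are independent of $\tilde v$ and of the points, so (9) yields

$$\frac12\,\mathbb E\sum_{i\notin A}\ell(\tilde v,Y_i')\le2\,\mathbb E\sum_{i\notin A}\ell(\tilde v,Y_i)+CN\Psi(\kappa).$$

The indices in $A$ contribute at most $2\gamma N$ to $\mathbb E\sum_i\ell(\tilde v,Y_i')$. With (7) and (8), we conclude that $\mathbb E\sum_i\ell(\hat v,Y_i')\le CN\Psi(\kappa)$. The left-hand side equals $N\,\mathbb E\,\ell(\hat v,Y)$. ∎

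### A.4 Proof of Theorem 4.1

Write $\theta=\theta_N$.

**Step 1: the rows of $W$ are single draws from $N$ densities.** Condition on $b_1,\dots,b_N$. For $y=(a,z_1,\dots,z_N)$, define

$$\mu_0(y)=p(a)\prod_kq(z_k\mid a,b_k),\qquad\mu_j(y)=p(a,z_j\mid b_j)\prod_{k\ne j}q(z_k\mid a,b_k).$$

Put $r_j=r(a,b_j,z_j)$ and $\bar r=\frac1N\sum_jr_j$. Up to null sets,

$$\mu_j=r_j\mu_0,\qquad m=\bar r\mu_0,\qquad\rho_j=\frac{r_j}{N\bar r}.$$

We take $\rho$ to be uniform where $\bar r=0$.

The rows $Y_i=(a_i,z_{i1},\dots,z_{iN})$ are independent with laws $\mu_i$. This is where we use that $z_{ii}$ is the generating code. The online row $(a,z_1,\dots,z_N)$ is independent of them and has law $\mu_0$.

Let $v$ be the output of step 3, and put $\hat v_j=v_j+\log p(b_j)$. Since $W_{ij}=p(a_i)p(b_j)r_j(Y_i)$, we have $P_{ij}(v)=\rho_j^{\hat v}(Y_i)$. Likewise, $w=\rho^{\hat v}$ at the online row when $\bar r>0$. Comparing $v$ with the vector $(-\log p(b_j))_j$ in Lemma A.1 gives (2).

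We now average over the $b_j$. Theorem A.2, the identity $m=\bar r\mu_0$ and the concavity of $\Psi$ give

$$\mathbb E\|w-\rho\|_1\le\mathbb E\big[\bar r\,\|w-\rho\|_1\big]+2\,\mathbb E|\bar r-1|\le C\Psi(\mathbb E\kappa)+2\,\mathbb E|\bar r-1|.\tag{11}$$

**Step 2: importance sampling with the true ratios.** Given $a$, the online pairs $(b_j,z_j)$ are independent with law $p_0(\cdot\mid a)$. Put

$$\tau(a)=\mathbb E_{p_0}[r\mathbf 1_{r>N}\mid a]\le1,\qquad\beta(a)=\tfrac1N\,\mathbb E_{p_0}[r^2\mathbf 1_{r\le N}\mid a],$$

so that $\mathbb E[\tau(a)+\beta(a)]=\theta$.

Write $f_j=f(a,b_j,z_j)$. Given $a$, the truncated average $\frac1N\sum_jr_jf_j\mathbf 1_{r_j\le N}$ has variance at most $\beta(a)$, and its mean is within $\tau(a)$ of $\mathbb E_p[f\mid a]$. The discarded part has mean at most $\tau(a)$. Hence

$$\mathbb E\Big|\frac1N\sum_jr_jf_j-\mathbb E_p[f\mid a]\Big|\le\sqrt\theta+2\theta\le3\sqrt\theta.\tag{12}$$

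In particular, $\mathbb E|\bar r-1|\le3\sqrt\theta$. For $f=1$, the truncated average is at most $\bar r$, and its mean squared distance from $1$ is at most $\mathbb E[\beta+\tau^2]\le\theta$. So $\mathbb P(\bar r\le\frac12)\le4\theta$.

**Step 3: bounding $\mathbb E\kappa$.** Under an auxiliary law $\mathbb P^*$, draw the $b_j$ as before, then a uniform index $J^*$, and then a row from $\mu_{J^*}$. Then $\mathbb E\kappa=\mathbb E^*\rho_{J^*}$, and $(a,b_{J^*},z_{J^*})$ has law $p$. Also,

$$\mathbb P^*(\bar r\le\tfrac12)=\mathbb E[\bar r;\ \bar r\le\tfrac12]\le2\theta.$$

When $\bar r>\frac12$ we have $\rho_{J^*}\le\min\{1,2r_{J^*}/N\}$. Therefore $\mathbb E\kappa\le4\theta$, and so $\Psi(\mathbb E\kappa)\le2\Psi(\theta)$.

**Step 4: conclusion.** Since $\sum_j|\rho_j-r_j/N|=|\bar r-1|$,

$$\Big|\sum_jw_jf_j-\mathbb E_p[f\mid a]\Big|\le\|w-\rho\|_1+|\bar r-1|+\Big|\frac1N\sum_jr_jf_j-\mathbb E_p[f\mid a]\Big|.$$

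By (11), (12) and step 3, the expectation is at most $C\Psi(\theta)$. Taking $f$ to be an indicator gives the total variation bound. ∎

## B Proof of Proposition 3.1

Call a code *live* if its component $u$ agrees with the observed one. Other codes have likelihood zero. We allow any convention for $0/0$ that does not depend on $s$. Because the decoder factorises, imputations are drawn from $p(b\mid z)$.

Encoder draws are always live. The probability that some prior draw is live is at most $n2^{-d}$. Neither the encoder nor $p(b\mid z)$ depends on $s$, so $s$ enters only through the factor $p(s\mid t)$ in likelihoods. This factor cancels unless two live codes with different $t$ are compared. We show that such comparisons almost always have the same outcome for both values of $s$.

*Pseudo-Gibbs and MWG.* The encoder and decoder both copy $t$, so no such comparison occurs.

*AC-MWG.* Suppose that the encoder proposes a code $\tilde z$ whose $t$ differs from that of the current live code $z$. Then

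$$q_\epsilon(z)=\epsilon2^{-2d-1},\qquad q_\epsilon(\tilde z)\ge(1-\epsilon)2^{-d},\qquad p(a,\tilde z)/p(a,z)\le3.$$

The encoder is used with probability $1-\epsilon$. Such a move is therefore proposed and accepted with probability at most $2\cdot2^{-d}$ per step.

*LAIR.* An encoder draw with $t=0$ has $\bar q(z)\le2^{-d}$, so its weight is at least $2^{-d-3}$. An encoder draw with $t=1$ has $\bar q(z)\ge1/n$, so its weight is at most $3n2^{-2d-3}$. If both kinds are present, a resampling draw selects $t=1$ with probability at most $3n^22^{-d}$. There are at most $2n$ resampling draws.

Consider the modified sampler that gives prior draws likelihood zero, rejects the AC-MWG moves above, and resamples only among codes with $t=0$ whenever an encoder draw with $t=0$ is present. It never uses $s$. It can be coupled to the original sampler so that the two agree except with probability at most

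$$(n+2n+6n^3)2^{-d}\le9n^32^{-d}.$$

Since $s$ is uniform and independent of $u$, the modified sampler returns $t=s$ with probability $1/2$. Under $p$, this event has probability $3/4$. ∎

## C Lower bound proofs

In both proofs we draw the model at random and bound the average probability of an event. Some member of the family then satisfies the same bound. We may fix the sampler's internal randomness.

### C.1 Proof of Theorem 5.1

Take a positive integer $n\ge S/\delta$ and independent uniform bijections $\pi_k:[M]\times[L]\to[ML]$ for $k\in[n]$. The code $z=(k,b,l)$ is uniform on $[n]\times[M]\times[L]$. The decoder returns $a=(k,\pi_k(b,l))$ and $b$. On input $((k,\alpha),b)$, the encoder is uniform on $\{(k,b,l):l\in[L]\}$.

The value $b$ is uniform, and $a$ determines both $b$ and $z$. Hence $I=\log M$, $\Delta=\log L$, and $r=ML$ on the support of $p$. Only decoder calls carry information about the model.

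Let the observation be $(k,\alpha)$. With probability at least $1-S/n$, no offline call involved $\pi_k$. On this event, $\xi=\pi_k^{-1}(\alpha)$ is uniform and independent of the offline information.

Consider a simulated run in which new evaluations of $\pi_k$ are answered by sampling without replacement from $[ML]\setminus\{\alpha\}$. We may assume $T<ML$, so this is possible. The simulated run is independent of $\xi$, and it can be coupled to the true run until $\xi$ is queried.

The true output is correct only if $\xi$ is among the at most $T$ simulated queries, or among the $L$ pairs whose first coordinate is the simulated output. The probability of a correct output is therefore at most $\delta+(T+L)/(ML)$. Under $p$, this probability is $1$. ∎

### C.2 Proof of Theorem 5.2

We construct a model in which two edge weights can be told apart only by finding a cycle in a sparse random graph. The exponent $3/2$ is familiar from the subgraph query problem (Conlon et al., 2019). Let $T$ bound the number of calls, with $T+1\le M^{3/2}/2000$.

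**The model.** The parameters $G$, $n$ and $\Omega$ will be large, with $n$ a multiple of $M$. Draw the following objects.

- A uniform $n\times n$ matrix $\omega$ with exactly $n^2/M$ entries equal to $1$, exactly $n^2/M$ equal to $4$, and all others zero. Its total is $\Sigma=5n^2/M$.
- Independent uniform integers $g_i,h_j\in[G]$.
- Independent uniform subsets $A_i,B_j\subseteq[\Omega]$ of sizes $2^{g_i}$ and $2^{h_j}$.

Both $a$ and $b$ take values in $[n]\times[\Omega]$, and

$$p\big((i,\alpha),(j,\beta)\big)=\Sigma^{-1}\,\omega_{ij}\,2^{-g_i-h_j}\,\mathbf 1\{\alpha\in A_i,\ \beta\in B_j\}.$$

The prior is uniform on $4^G\Sigma$ codes. The decoder is a uniformly random map in which each $x$ has $4^G\Sigma\,p(x)$ preimages. The encoder is uniform on the preimage of $x$, and returns the prior if that set is empty.

As $n\to\infty$, hypergeometric concentration shows that, with probability tending to one, all row and column sums of $\omega$ are at least $0.9\cdot5n/M$. On that event,

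$$r\le\frac{4\Sigma}{(4.5\,n/M)^2}<M.$$

The family consists of these realisations. Call $x$ *heavy* if $p(x)>0$ and its entry of $\omega$ is $4$. Under $p$, this has probability $4/5$. We show that $(a,\hat b)$ is heavy with probability at most $0.54+o(1)$.

**Step 1: reduction to draws and evaluations.** Whenever a value $x$ is decoded or encoded, disclose its whole preimage. This only helps the sampler. The disclosure can be simulated from $p(x)$, by choosing the right number of undisclosed codes uniformly.

Decoding an undisclosed code returns a draw from $p$, conditioned to avoid the values already disclosed. Those values have total mass at most $4T/\Sigma$. Up to an event of probability $4T^2/\Sigma$, the sampler can therefore be simulated from $T$ independent draws from $p$, their probabilities, and $T$ adaptive evaluations of $p$. We give it the draws at the start, and regard $a$ as the first component of a further draw, numbered $0$.

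**Step 2: a limiting game.** Answer zero to any evaluation involving a value of $a$ or $b$ that the sampler was not given, and count an output of this kind as not heavy. In this modified run, each such value lies in its hidden set $A_i$ or $B_j$ with probability at most $2^G/\Omega$. The modification therefore changes the outcome with probability at most $(2T+1)2^G/\Omega$.

Two given draws share a row of $\omega$ with probability at most $4n/\Sigma$, and likewise for columns. So as $n\to\infty$, the $T+1$ draws occupy distinct rows and columns with probability tending to one. Number the rows $0,\dots,T$ and the visible columns $1,\dots,T$ according to their draws.

Given these positions, the law of $\omega$ is its prior law tilted by the product of the drawn entries. Under the prior, any fixed number of entries become independent as $n\to\infty$. The visible submatrix therefore converges in total variation to one with independent entries, where

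- for $i\ge1$, $\omega_{ii}$ equals $1$ or $4$ with probabilities $1/5$ and $4/5$;
- for $i\ne j$, $\omega_{ij}$ equals $1$, $4$ or $0$ with probabilities $1/M$, $1/M$ and $1-2/M$.

The corresponding $g_i$ and $h_j$ are independent, uniform on $[G]$, and independent of the submatrix. By symmetry, the names of the drawn values in $[n]\times[\Omega]$ are independent of all these quantities, so we may fix them.

In the limiting game, the sampler sees $\omega_{ij}2^{-g_i-h_j}$ on the diagonal and at $T$ adaptively chosen positions, and then names a column $j^*$. It wins if $\omega_{0j^*}=4$. We count $(0,j^*)$ as one more evaluation and ignore repeated evaluations.

**Step 3: cycles are unlikely.** Form the bipartite graph whose edges are the diagonal positions and the evaluated positions with nonzero answers. The expected number of off-diagonal edges is at most $2(T+1)/M$.

Call an index $i$ *touched* if row $i$ or column $i$ meets an off-diagonal edge. Evaluating $(i,j)$ can close a cycle only if both $i$ and $j$ are already touched. While there are at most $K$ off-diagonal edges, the growing set of touched indices has size at most $2K$. So at most $4K^2$ evaluations of this kind occur during that period, and each is nonzero with conditional probability $2/M$. With $K=\sqrt M/20$,

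$$\mathbb P(\text{cycle})\le\frac{2(T+1)}{MK}+\frac{8K^2}M\le0.02+0.02.$$

**Step 4: a forest hides the weight.** Consider a configuration $(\omega,g,h)$ in which the sampler wins, the graph is a forest, and all $g_i,h_j$ lie in $[3,G-2]$. Delete the edge $(0,j^*)$, and let $\mathcal C$ be the component containing column $j^*$. It does not contain row $0$.

Change $\omega_{0j^*}$ from $4$ to $1$. Decrease $h_j$ by $2$ for every column in $\mathcal C$, and increase $g_i$ by $2$ for every row in $\mathcal C$. Every answer is unchanged, so the sampler still names $j^*$ and now loses.

The new configuration has the same probability as the old one. The map is injective, because the answers determine $j^*$ and $\mathcal C$. The configurations considered therefore have total probability at most $1/2$, and

$$\mathbb P(\text{win})\le\frac12+0.04+\frac{4(2T+1)}G.$$

Choose $G$ and $n$ large, and then $\Omega$ large. All the approximations are uniform over samplers, so these choices depend only on $M$. On some member of the family, the output is then heavy with probability at most $0.55$. The error on that member is at least $0.8-0.55=1/4$. ∎
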